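# How Long Does Gradient Descent Take to Train an Attention Layer?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) on a wide single-head attention layer with nearly orthogonal tokens, context length $n$, labels of order one and ordinary random initialization. We ask how the training time depends on (1) the trained matrices, (2) the initialization scale and (3) the attention kernel. When the query, key and value matrices are all trained, Softmax attention fits balanced labels in time $n^{1/2+o(1)}$. When the value matrix is frozen, GD still reaches zero loss, but it needs time $\exp(n^{1-o(1)})$, and we determine the leading correction to this exponent. The slowdown has a sharp threshold in the initialization scale, of order $\log\log n/\sqrt{\log n}$. Below the threshold the time is $O(n\log n)$. Gaussian kernel attention, with only its queries trained, converges in polynomial time from the same random weights. The two kernels are therefore separated by a nearly exponential factor.

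## 1 Introduction

Song et al. [1] asked which attention architectures GD is guaranteed to train, and which initializations make training fast. They proved linear convergence when the initial residual is small or the output weight is suitably large. They also proposed that the value matrix $W^V$ is what makes Softmax attention trainable, and that a Gaussian kernel behaves better once $W^V$ is frozen.

Their results leave both proposals open. The convergence theorems do not cover standard initialization, and they list relaxing this assumption as future work. The evidence against Softmax is a two-token example with zero gradient and positive loss. Both tokens in that example have the same value, so the loss does not depend on the queries at all.

We prove both proposals for wide layers at random initialization. Our contributions are the following.

- **Full training is fast.** With $W^Q,W^K,W^V$ trained, Softmax attention converges in time $n^{1/2+o(1)}$. No small residual or large output weight is needed.
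- **Learning the attention pattern alone is nearly exponentially slow.** With $W^V$ frozen, the time is $\exp(n^{1-o(1)})$, even when every stationary point is a global minimum. We locate the initialization scale at which this behavior begins.
- **The Gaussian kernel avoids the slowdown.** With only $W^Q$ trained, it converges in polynomial time.

## 2 Related Work

Convergence on a finite training set is proved in [1, 2] under conditions on the scale of the initial weights, and in [3] by comparison with a linearized model. Goel et al. [4] obtain fast convergence on a regression problem with a preconditioned method. Tarzanagh et al. [5] describe limiting directions of GD that select locally optimal tokens. These works do not give the dependence on context length studied here.

Varre et al. [6] show that gradient flow polarizes a single Softmax vector trained together with its values. They trace this to normalization, and their potential uses reciprocals of exponentiated logits, as we do. In our Theorem 1, $n$ queries share the values and the attention matrix barely moves.

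One attention row with frozen values follows the same vector field as Softmax policy gradient on a bandit. Mei et al. [7, 8] showed that uniform initialization is benign there, while unfavorable initial policies produce long plateaus. Mei and Osband [9] describe how low-reward actions reinforce a suboptimal leader. That qualitative mechanism is theirs. Exponential lower bounds are known for specially constructed decision processes [10] and objective functions [11]. Our bounds are two-sided and hold for randomly initialized attention.

The proof of Theorem 1 also borrows the hyperbolic growth of two-layer linear networks [12] and the potential argument for online least squares [13].

## 3 Notations and Problem Description

We use the model of [1] with one head. There are $N$ sequences $X_i\in\mathbb R^{n\times D}$ with labels $y_i\in\mathbb R^n$, and $X\in\mathbb R^{Nn\times D}$ stacks all tokens. The weights are $W^Q,W^K,W^V\in\mathbb R^{D\times d}$ and a fixed unit vector $W^O\in\mathbb R^d$. The outputs and the loss are
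$$f_i=S_iX_iW^VW^O,\qquad L=\tfrac12\sum_{i=1}^N\|f_i-y_i\|^2 .$$
For Softmax attention, $S_i$ is the row-wise Softmax of $X_iW^Q(X_iW^K)^\top/\sqrt d$.

GD with step size $\eta$ updates a set $M\subset\{W^Q,W^K,W^V\}$. Writing $L_t$ for the loss after $t$ steps, we define the **training time**
$$T=\eta\cdot\min\{t:L_t\le 1/10\}.$$

Put $\ell=\log n$ and fix constants $\beta,\bar\sigma,Y$. All theorems assume the following.

1. **Data.** $N\le n^\beta$. The tokens are unit vectors with $\|XX^\top-I\|\le n^{-C_0}$. The labels are deterministic and $1\le|y_{ik}|\le Y$.
2. **Width and step size.** $d\ge n^{2C_0}$ and $0<\eta\le\ell^{-3}$.
3. **Initialization.** All entries are independent. Those of $W^K,W^V$ are $\mathcal N(0,1)$, and those of $W^Q$ are $\mathcal N(0,\sigma^2)$ with $0\le\sigma\le\bar\sigma$.

Here $C_0$ is a sufficiently large constant depending on $\beta,\bar\sigma$. Orthonormal tokens satisfy the first assumption with $D=Nn$. Independent uniform unit tokens satisfy it with high probability when $D$ is a large polynomial in $n$. The choice $\sigma=1$ is the usual variance-preserving initialization.

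"With high probability" (w.h.p.) refers to the initialization, as $n\to\infty$. Constants $C$ may depend on the fixed parameters, but not on $n,N,D,d,\eta$.

## 4 Convergence Analysis

For fixed $\sigma>0$ and balanced labels, our results are as follows.

| Kernel | Trained matrices | Training time |
|---|---|---|
| Softmax | $W^Q,W^K,W^V$ | $n^{1/2+o(1)}$ |
| Softmax | $W^Q$, or $W^Q,W^K$ | $\exp\big(n\,e^{-(\sigma+o(1))\sqrt{2\log n}}\big)$ |
| Gaussian | $W^Q$ | at most $n^{C}$ |

### 4.1 Global convergence when all matrices are trained

**Theorem 1.** *Consider Softmax attention with $M=\{W^Q,W^K,W^V\}$ and fixed $\sigma>0$. Suppose $|\sum_ky_{ik}|\le\sqrt n\,\ell$ for every $i$. Then w.h.p. $L_t\to0$ geometrically and*
$$T=n^{1/2+o(1)}.$$
*Every attention logit stays within $o(1)$ of its initial value. The root mean square of the token values grows to $n^{1/4+o(1)}$.*

**Remark 1.** Independent random signs satisfy the balance condition w.h.p. The dynamics are not those of the model linearized at initialization. Values and logits amplify each other until the values are so large that a small change in attention fits the labels.

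### 4.2 Softmax versus Gaussian kernel with frozen values

Define
$$s_1=\sqrt{2\log n},\qquad s_2=\sqrt{2\log(Nn^2)},\qquad \sigma_c=\frac{\log\log n}{2(s_2-s_1)}.$$

**Theorem 2.** *Consider Softmax attention with $M=\{W^Q\}$ or $M=\{W^Q,W^K\}$. Fix $\theta\in(0,1)$. W.h.p. $L_t\to0$ geometrically, and the following hold.*

*(1) If $\sigma\le(1-\theta)\sigma_c$, then $T\le Cn\log n$.*

*(2) If $\sigma\ge(1+\theta)\sigma_c$, then*
$$\frac{n\,e^{-\sigma s_1}}{C\sqrt{\log n}}\ \le\ \log T\ \le\ Cn\,e^{-(1-\theta)\sigma s_1}.$$

*(3) Suppose $\sigma>0$ is fixed and the labels instead satisfy $|y_{ik}|=\ell^{1/3}$. Then $L_t\ge(1-o(1))L_0$ up to time $\eta t=\exp(n^{1-o(1)})$.*

**Remark 2.** Since $\sigma_c\to0$, every fixed $\sigma>0$ is on the slow side for long contexts. Extra width does not help. Initializing $W^Q$ at zero does.

**Remark 3.** Spurious stationary points are not the cause. Take $M=\{W^Q\}$. Almost surely $X$ and $XW^K$ have full row rank, so the logits are a surjective linear function of $W^Q$. The token values are distinct, so each output has a nonzero gradient in its own logits. Every stationary point therefore has zero loss.

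For Gaussian attention we use the kernel of [1] times a constant:
$$(S_i)_{kj}=\frac{e^{(1+\sigma^2)\sqrt d/2}}{n}\exp\Big(-\frac{\|X_{ik\cdot}W^Q-X_{ij\cdot}W^K\|^2}{2\sqrt d}\Big).$$
The constant can be absorbed into the fixed output weight. It makes the initial entries $n^{-1+o(1)}$, as they are for Softmax. Without it, all initial outputs would be exponentially small in $\sqrt d$.

**Theorem 3.** *Consider Gaussian attention with $M=\{W^Q\}$ and fixed $\sigma>0$. W.h.p. $L_t\le(1-\eta n^{-C})^tL_0$ for all $t$.*

**Example.** Consider one Softmax row with label $1$, values $v_j$, logits $c_j$ and output $f$. After a change of time, gradient flow satisfies
$$\frac{d}{d\tau}e^{-c_j}=f-v_j,\qquad \frac d{d\tau}\sum_jc_j=0 .$$
Give one token the value $1/2$ and a large constant logit. Give the others logit $0$ and values $-2,0,2$ in proportions $1:2:1$.

The first token takes over, so $f\approx1/2$. Before a token of value $2$ can catch up, the other logits must fall by a constant on average. The sum of the logits is conserved, so the leader's logit rises by order $n$. The gradient then has size $e^{-\Omega(n)}$. Above $\sigma_c$, random initialization gives some row such a leader.

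## 5 Conclusion and Future Work

For wide attention layers, freezing the value matrix changes the Softmax training time from about $\sqrt n$ to nearly $e^n$. A small query initialization or a Gaussian kernel restores polynomial time.

The results are asymptotic. They concern one head, small step sizes, polynomially large width and nearly orthogonal tokens. Repeated tokens and head dimension below $n$ remain open.

## Appendix

### A.1 Notations and common lemmas

A *row* is a pair $(i,k)$. It has logits $c\in\mathbb R^n$, values $v=X_iW^VW^O$, output $f$, residual $r=y-f$ and gradient $g=\nabla_cf$. Unmarked norms are Euclidean or operator norms, and $\odot$ is the entrywise product.

For Softmax, with $p=\operatorname{Softmax}(c)$,
$$g_j=p_j(v_j-f),\qquad \|g\|_1\le\|v\|_\infty,\qquad \|\nabla_c^2f\|=\|\operatorname{diag}(g)-gp^\top-pg^\top\|\le3\|g\|.\tag{1}$$
For the Gaussian kernel, $c_j=\log(S_i)_{kj}$, $g_j=e^{c_j}v_j$ and $f=\sum_jg_j$.

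Let $\nabla_t$ be the gradient of $L$ in all logits, and also in the values when $W^V$ is trained. The path length is $\mathcal P_t=\eta\sum_{s<t}\|\nabla_s\|_1$. All lemmas are proved in A.7.

**Lemma 1.** *Given $C_1,C_2$, the following holds w.h.p. if $C_0$ is large enough.*

*There are independent standard normals $G_{ikj},\xi_{ij}$ such that the initial Softmax logits and values are entrywise within $n^{-C_2}$ of $\sigma G$ and $\xi$. Whenever $\mathcal P_{t+1}\le n^{C_1}$, step $t$ has the following form, up to an error of total norm at most $n^{-C_2}\eta\|\nabla_t\|$.*

- *Softmax: $c\leftarrow c+a\eta rg$ in each row, where $a=1+\sigma^2$ if $W^K$ is trained and $a=1$ otherwise. If $W^V$ is trained, also $v_i\leftarrow v_i+\eta S_i^\top(y_i-f_i)$.*
- *Gaussian, $M=\{W^Q\}$: $c\leftarrow c+\eta r(g+\sigma^2f\mathbf 1)$ in each row.*

In each proof we choose $C_1$ first and then take $C_2$ sufficiently large.

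**Lemma 2.** *Suppose $r_{t+1}=(1-k_t)r_t+e_t$ with $k_t\in[0,1]$, $r_0\ge0$ and $\sum|e_t|\le\varepsilon$. Then $-\varepsilon\le r_t\le r_0+\varepsilon$ and $\sum k_t(r_t)_-\le\varepsilon$.*

### A.2 Lemma for Theorem 1

Fix a sequence. In A.2 and A.3, $y,r,v\in\mathbb R^n$ are its label, residual and value vectors, and $P$ is its attention matrix. A bar denotes the average of a vector. Write $|x|_2=\|x\|/\sqrt n$, and let $|x|_\infty$ be the largest absolute entry.

With $J=\mathbf 1\mathbf 1^\top/n$ and $\mu=e^{\sigma^2}$, define
$$\Delta=P-J,\qquad H=nP\odot P-\mu J,\qquad x=v-\bar v\mathbf 1,\qquad \hat y=y-\bar y\mathbf 1,$$
$$\lambda=\sqrt{a\mu/n}\,|\hat y|_2,\qquad b=\Delta^\top\hat y/\lambda,\qquad z=(x_0+b_0)/2 .$$
The label assumptions give $1/2\le|\hat y|_2\le Y$, so $\lambda\asymp n^{-1/2}$.

**Lemma 3.** *W.h.p. the following hold in every sequence.*

1. *The entries of $nP_0$ lie in $[e^{-C\sqrt\ell},e^{C\sqrt\ell}]$, and $|x_0|_\infty,|b_0|_\infty\le e^{C\sqrt\ell}$.*
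2. *Each of $\|\Delta_0\|$, $\|H_0\|$, $|\bar v_0|$, $|\Delta_0z|_\infty$, $|H_0z|_\infty$, $|H_0(z\odot z)|_\infty$ and $|H_0^\top(\hat y\odot\hat y)|_\infty$ is at most $e^{C\sqrt\ell}/\sqrt n$.*
3. *The distance from $x_0$ to the span of $b_0$ is $(1+o(1))\sqrt n$.*

### A.3 Proof of Theorem 1

Let $\omega=\exp(\ell^{3/4})$ and $\alpha=1/100$. Write $F\lesssim F'$ for $F\le\omega^CF'$. We use the discrete notation $\dot F=(F_{t+1}-F_t)/\eta$ and $\int F=\eta\sum_{s<t}F_s$. Define
$$\phi=\Delta x,\qquad \rho=\frac{\langle r,\hat y\rangle}{\|\hat y\|^2},\qquad \delta=r-\rho\hat y,$$
$$E_t=\prod_{s<t}(1+\eta\lambda\rho_s),\qquad \nu=\frac E{\sqrt n},\qquad \chi=x-Ez.$$
Then $r=y-\bar v\mathbf 1-\phi$. We will show that $r$ stays nearly parallel to $\hat y$ while $x$ grows along $z$.

For $\eta t\le\omega^3\sqrt n$, we prove by induction that, in every sequence,
$$\begin{gathered}|r|_\infty\le n^\alpha,\qquad |x|_\infty\le n^\alpha E,\qquad|\delta|_2\le n^\alpha\nu,\qquad|\chi|_2\le n^\alpha,\qquad |r|_2\le2Y,\\ E/4\le|x|_2\le\omega E,\qquad \tfrac12\max_{s\le t}E_s\le E_t\le\omega n^{1/4},\qquad |c-c^0|_\infty\le1 .\end{gathered}\tag{2}$$
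Lemma 3 and the balance condition give (2) at $t=0$. Assume it up to time $t$. Note that $\nu\lesssim n^{-1/4}$ and $E\nu\lesssim1$.

The path length is polynomial, so Lemma 1 applies with errors at most $\eta n^{-10}$ per step. These are negligible in every estimate, and we omit them until Step 6. Steps 1–5 improve each bound in (2).

**Step 1: basic estimates.** We have $\dot x=\Delta^\top r$ and $\dot c_{kj}=ar_kP_{kj}(x_j-\phi_k)$. Hence
$$|\dot c_{kj}|+n|\dot P_{kj}|\le e^{C\sqrt\ell}\,|r_k|\,(|x_j|+|x|_2)/n.\tag{3}$$
Summing gives $|c-c^0|_\infty\lesssim n^{2\alpha}\nu$, so $|c-c^0|_\infty\le n^{-1/5}$. It also shows that
$$\Delta-\Delta_0\text{ and }H-H_0\text{ have entries}\lesssim n^{2\alpha}\nu/n\text{ and Frobenius norm}\lesssim\nu.\tag{4}$$
In particular $\|\Delta\|,\|H\|\lesssim\nu$.

Update the logits first and then the values. By (1) and $\Delta\mathbf 1=0$,
$$\dot r=-\big(\operatorname{diag}(\kappa)+J+\Delta_{t+1}\Delta_t^\top\big)r,\qquad \kappa_k=(1+o(1))\,a\sum_jP_{kj}^2(x_j-\phi_k)^2.\tag{5}$$
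Since $x$ is centered, $e^{-C\sqrt\ell}\nu^2\le\kappa_k\lesssim\nu^2$. Replacing $\Delta_{t+1}$ by $\Delta_t$ changes the matrix by $\lesssim\nu^2/\sqrt n$, and makes it symmetric with spectrum in $[\min_k\kappa_k,2]$. Therefore
$$|r_{t+1}|_2\le(1-\eta e^{-C\sqrt\ell}E_t^2/n)\,|r_t|_2.\tag{6}$$
Thus $|r|_2\le Y+o(1)$ and $\int|r|_2E^2\le e^{C\sqrt\ell}n$. The discrete derivative of $E^2$ is at most $C\lambda|r|_2E^2$, so $E\le e^{C\sqrt\ell}n^{1/4}$.

Averaging (5) gives $|\dot{\bar r}+\bar r|\lesssim\nu^2$, and so $|\bar r|\lesssim n^{-1/2}$.

Pairing (5) with $\hat y$ gives $|\dot\rho|\lesssim n^{-1/2}$. At the first time that $\rho\le n^{-1/5}$, we therefore have $|r|_2\lesssim n^{-1/5}$, and (6) preserves this bound. Hence $\int\lambda\rho_-=o(1)$ and $E_t\ge(1-o(1))\max_{s\le t}E_s$.

**Step 2: reduction to a linear network.** Expanding the Softmax gives
$$\dot P=\frac{a\mu}{n^2}rx^\top+\frac an\operatorname{diag}(r)R,\tag{7}$$
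where
$$R=H\operatorname{diag}(x)-\operatorname{diag}(\phi)(\mu J+H)-\operatorname{diag}(\psi)P,\qquad \psi=Hx-\phi\odot\big((\mu J+H)\mathbf 1\big).$$
The second-order remainder in (7) has entries $\lesssim n^{-5/2+4\alpha}$. Its total contribution is at most $n^{-1.9}$ to an entry of $P$ and $Cn^{-0.4}$ to an entry of $b$. This is below all the errors that follow.

We have $|\phi|_2,|\psi|_2\lesssim E\nu$. Writing $x=Ez+\chi$ and using Lemma 3 and (4), we also have $|\phi|_\infty,|\psi|_\infty\lesssim n^{2\alpha}$. Now bound the parts of $\operatorname{diag}(r)R$.

- The part $\operatorname{diag}(r)H_0\operatorname{diag}(x)$ has operator norm $\lesssim n^{2\alpha}\nu$.
- In $\operatorname{diag}(r)(H-H_0)\operatorname{diag}(x)$, split $(r,x)$ into the pairs $(\rho\hat y,Ez)$, $(\rho\hat y,\chi)$ and $(\delta,x)$. By (4), their Frobenius norms are $\lesssim E\nu$, $n^{3\alpha}\nu$ and $n^{3\alpha}E\nu^2$.
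- The last two parts have Frobenius norm $\lesssim|r\odot\phi|_2+|r\odot\psi|_2\lesssim E\nu+n^{3\alpha}\nu$, again by splitting $r$.

Consequently
$$\|\operatorname{diag}(r)R\|\lesssim(E+n^{3\alpha})\nu\lesssim n^{1/4}\nu\lesssim1.\tag{8}$$
Put $U=a\mu n^{-2}\int rx^\top$ and $\Xi=\Delta-U$. Then $\|\Xi\|\lesssim n^{-1/2}$.

**Step 3: the direction of the residual.** Let
$$\tilde y=r+Ux=\hat y+(\bar y-\bar v)\mathbf 1-\Xi x,$$
and let $\Pi$ be any fixed orthogonal projection. We have $2\langle\Pi r,\Pi Ux\rangle\le\|\Pi\tilde y\|^2-\|\Pi r\|^2$ and $\eta a\mu n^{-2}\|x\|^2\le1$. Expanding $\|\Pi U_{s+1}\|_F^2$ and summing gives
$$\|\Pi U\|_F^2\le a\mu n^{-2}\int\|\Pi\tilde y\|^2.$$
Since $n^{-2}\|x\|^2\eta t\lesssim1$, it follows that
$$\|\Pi r_t\|\le\|\Pi\tilde y_t\|+\|\Pi U_t\|_F\|x_t\|\lesssim\max_{s\le t}\|\Pi\tilde y_s\|.\tag{9}$$
Let $\Pi$ project onto the orthogonal complement of $\hat y$ and $\mathbf 1$. Then $\Pi\tilde y=-\Pi\Xi x$ and $\delta=\Pi r+\bar r\mathbf 1$. Thus $|\delta|_2\lesssim\nu$.

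**Step 4: growth of the values.** By (7) and the definition of $\lambda$,
$$\dot x=\lambda\rho\,b+\Delta^\top\delta,\qquad \dot b=\lambda\rho\,x+\frac a{\lambda n}R^\top(r\odot\hat y).\tag{10}$$
By Step 3 and (8), the last term of each equation is $\lesssim n^{-1/4}\nu$ in $|\cdot|_2$.

Both terms are also $\lesssim\nu$ in $|\cdot|_\infty$. For the first, $|\Delta^\top\delta|_\infty\lesssim|\delta|_2$. For the second, Lemma 3 and (4) give
$$|H^\top(r\odot\hat y)|_\infty\lesssim n^{-1/2}+|\delta|_2+n^{2\alpha}\nu\lesssim n^{-1/5}.$$
Hence $|R^\top(r\odot\hat y)|_\infty\lesssim n^{-1/5}|x|_\infty+|\phi|_2+|\psi|_2\lesssim E$.

The variables $x\pm b$ diagonalize (10). Their multipliers are $E_t$ and $E'_t=\prod_{s<t}(1-\eta\lambda\rho_s)$, and $EE'\in[1/2,1]$. Variation of constants and the near monotonicity of $E$ give
$$x=\frac{E+E'}2x_0+\frac{E-E'}2b_0+e,\qquad|e|_2\lesssim n^{-1/4}E,\qquad|e|_\infty\lesssim E.$$
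By Lemma 3, $|\chi|_2\lesssim1$, $|x|_\infty\lesssim E$ and $E/3\le|x|_2\le e^{C\sqrt\ell}E$.

**Step 5: individual residuals.** We have $|\bar y-\bar v|\le|\bar r|+|\phi|_2\lesssim1$ and $|\Delta_0x|_\infty\lesssim\nu+|\chi|_2\lesssim1$.

For $s\le t$, the vector $x_s\odot x_t-E_sE_t\,z\odot z$ has mean absolute entry $\lesssim E_t$. Lemma 3, (4) and the bounds on $\phi,\psi$ then give $|R_sx_t|_\infty\lesssim n^{2\alpha}E_t$. So
$$|(\Xi_t-\Delta_0)x_t|_\infty\lesssim n^{-1/2+3\alpha}E_t\lesssim1 .$$
Thus $|\tilde y|_\infty\lesssim1$. Applying (9) to each coordinate gives $|r|_\infty\lesssim1$.

All bounds in (2) now hold with room to spare. One further step changes:

- $r$ and $x$ by $\lesssim1$ in $|\cdot|_\infty$;
- $r$ and $\delta$ by $\lesssim n^{-1/2}$ in $|\cdot|_2$;
- $x$ and $\chi$ by $\lesssim\nu$ in $|\cdot|_2$;
- the logits and $\log E$ by $o(1)$.

This closes the induction.

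**Step 6: the training time.** Let $t_0$ be the first step with $E\ge n^{1/4}/\omega$ or $\rho<1/2$. Until then $E_t\ge(1+\eta\lambda/2)^t$, so $\eta t_0\le C\sqrt n\,\ell$.

Summing (3) over this shorter interval gives $\|\Delta\|\le e^{C\sqrt\ell}\nu$. Hence $|\phi|_2\le e^{C\sqrt\ell}\omega^{-2}=o(1)$ and $\rho=1-o(1)$ through step $t_0$. It follows that $E_{t_0}\ge n^{1/4}/\omega$. Since $E_t\le e^{C\lambda\eta t}$, we obtain $T\ge\eta t_0\ge\sqrt n\,\ell/C$.

The effect of the error in Lemma 1 is at most $\eta n^{-10}$ times the norm of the full residual. Once every sequence has passed its $t_0$, (6) therefore contracts the full residual by the factor $1-\eta\omega^{-5/2}n^{-1/2}$ per step. At time $\omega^3\sqrt n$ the residual is smaller than every inverse power of $n$. In particular $T\le\omega^3\sqrt n$.

The same contraction continues while the logits and values stay within $1/n$ of their positions at that time. Summing the geometric series shows that they never leave this neighborhood and that the path length stays polynomial. ∎

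### A.4 Lemmas for Theorem 2

Let $V=s_2+1=O(\sqrt\ell)$. Fix values with $\|v\|_\infty\le V$ and weights $w_j\in[1/n,n]$, and put $Z=\sum_jw_j$. A *row process* is a sequence of Softmax logits of the form
$$c^t=\log w+u^t+\zeta^t,\qquad u^0=0,\qquad u^{t+1}=u^t+h_tg(c^t),$$
where $0\le h_t\le\eta\sqrt\ell$ and $\|\zeta^t\|_\infty\le1/n$.

Let $d_t=h_t/\sum_je^{c_j^t}$ and $\tau_t=\sum_{s<t}d_s$. A step changes $u_j$ by $d_te^{c^t_j}(v_j-f_t)=O(\ell^{-2})$. Therefore
$$e^{-u_j^t}=1-w_j\sum_{s<t}d_s(v_j-f_s)\big(1+O(\ell^{-2})\big),\qquad\sum_ju_j^t=0.\tag{11}$$

**Lemma 4.** *Suppose $-1\le f_s\le Y+1$ for $s\le t$, and some token $b$ has $v_b\ge2(Y+1)$. Put $\bar\tau=3/(w_bv_b)$ and $\bar\Lambda=6V\bar\tau Z$.*

1. *We have $\|g(c^t)\|\ge w_be^{-\bar\Lambda}/(2Z)$.*
2. *If the values are $\gamma$-separated, then $\sum_{s<t}h_s\|g(c^s)\|_1\le2V\bar\Lambda/\gamma$.*
3. *If $(Y+3)\bar\tau\max_jw_j\le1/3$, then $\|g(c^t)\|\ge(4Z\sqrt n)^{-1}\sum_{j:v_j>Y+2}w_j$.*

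**Lemma 5.** *Let $A\in[1/2,V]$, $B>0$, $\mathcal S\subset[n]$ and $Z'=\sum_{j\notin\mathcal S}w_j$. Assume:*

1. *$|v_j|\le A$ on $\mathcal S$, and some $*\in\mathcal S$ has $v_*\ge1/4$ and $w_*\ge20000AB$;*
2. *$w_j(|v_j|+A)\le B$ for $j\notin\mathcal S$;*
3. *$|\sum_{j\notin\mathcal S}w_jv_j|\le Z'/100$ and $\sum_{j\notin\mathcal S}w_j|v_j|\le Z'$.*

*If $\Lambda:=Z'/(7000AB|\mathcal S|)\ge4$, then $|f_t|\le A$ whenever $\eta t\le n^{-4}e^{\Lambda/2}$.*

### A.5 Proof of Theorem 2

When studying one row, we change the signs of its label and values so that $y\ge1$. Put $w_j=e^{\sigma G_{ikj}}$ and $\gamma=1/(Nn^3)$. For part (3), set $Y=\ell^{1/3}$.

**Step 1: initialization.** W.h.p. every row has the following properties.

- $|G_j|\le s_2$ and $|v_j|\le V$. This follows from the Gaussian tail bound.
- The values are $\gamma$-separated from each other and from $y$. The total failure probability is $O(Nn^2\gamma)$.
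- $n^{-1}\sum_jw_jF(v_j)=e^{\sigma^2/2}\mathbb EF(\xi)+o(1)$ for $F(v)=1,\ v,\ |v|$ and $\mathbf 1\{v>Y+2\}$. This is Hoeffding's inequality after truncation at $n^{o(1)}$. In particular $f_0=o(1)$.
- Some token $b$ has $G_b\ge(1-\theta/4)s_1$ and $v_b\ge\sqrt{\theta/4}\,s_1-1$. Each token qualifies independently with probability at least $n^{-1+\theta/4-\theta^2/16-o(1)}$.

With this choice of $b$,
$$\bar\tau\le C\ell^{-1/2}e^{-(1-\theta/4)\sigma s_1},\qquad\bar\Lambda\le Cne^{-(1-\theta/4)\sigma s_1}.\tag{12}$$

**Step 2: every row is a row process for all time.** Suppose $\mathcal P_t\le n^{C_1}$. The errors in Lemma 1 before step $t$ have total norm at most $\varepsilon=n^{C_1-C_2}$. By (1),
$$r_{s+1}=(1-k_s)r_s+e_s,\qquad k_s=(1+o(1))a\eta\|g(c^s)\|^2\le1,\qquad\sum_s|e_s|\le V\varepsilon .$$
Lemma 2 gives $-1\le f_s\le y+V\varepsilon$.

If $r_s<0$, then $f_s$ is at distance at least $\gamma/2$ from every value. Thus $\|g\|_1\ge\gamma/2$ and $\|g\|^2\ge\gamma\|g\|_1/(2n)$. By Lemma 2 again,
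$$\sum_{s<t}a\eta(r_s)_-\|g(c^s)\|_1\le4nV\varepsilon/\gamma\le1/(2n).$$
Place these steps and all errors in $\zeta$. What remains is a row process with $h_s=a\eta(r_s)_+$.

Lemma 4(2) now gives $\mathcal P_t\le Nn(CVn/\gamma+1)\le n^{C_1}/2$ for $C_1=2\beta+6$. One more step adds at most $Nn$. By induction, the description holds for all $t$.

**Step 3: upper bounds.** By (1), $L$ is $7V^2$-smooth in the logits. The descent lemma and Lemma 1 give
$$L_{t+1}\le L_t-\tfrac\eta2\|\nabla_t\|^2\le\big(1-\eta\min_{\rm rows}\|g\|^2\big)L_t.$$
Lemma 4(1) and (12) prove geometric convergence and the upper bound in (2).

Now let $\sigma\le(1-\theta)\sigma_c$. Since $s_1<3(s_2-s_1)$,
$$\bar\tau\max_jw_j\le C\ell^{-1/2}e^{\sigma(s_2-s_1)+\theta\sigma s_1/4}\le C\ell^{-\theta/8}.$$
Lemma 4(3) gives $\|g\|^2\ge1/(Cn)$ in every row, which proves (1).

**Step 4: the lower bound in (2).** Call a row *bad* if some token $*$ has $v_*\in[1/4,1/2]$ and $G_*\ge(1-\theta/10)s_2$, while all other $G_j\le s_1$.

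Condition on the values. W.h.p. every row has at least $n/C$ tokens in this value range. The rows are then bad independently, each with probability at least
$$C^{-1}n\,(Nn^2)^{-(1-\theta/10)^2-o(1)}.$$
These probabilities sum to a quantity tending to infinity, so w.h.p. a bad row exists.

Apply Lemma 5 to it with $\mathcal S=\{*\}$, $A=1/2$ and $B=(V+1)e^{\sigma s_1}$. Since $s_2<4(s_2-s_1)$ and $\sigma\ge(1+\theta)\sigma_c$,
$$w_*/B\ge C^{-1}\ell^{[(1+\theta)(1-0.4\theta)-1]/2}\to\infty .$$
Condition 3 follows from Step 1 and $\mathbb E|\xi|<1$. Also $\Lambda\ge ne^{-\sigma s_1}/(C\sqrt\ell)$. Until time $n^{-4}e^{\Lambda/2}$ this row has $f\le1/2$, so $L\ge1/8$.

**Step 5: part (3).** In each row take
$$\mathcal S=\{j:G_j\ge s_1-\ell^{0.05}\},\qquad A=\ell^{0.3},\qquad B=2Ve^{\sigma(s_1-\ell^{0.05})}.$$
We have $\mathbb E|\mathcal S|\le\exp(\sqrt2\,\ell^{0.55})$ and $\Pr(|v_j|>A)\le2\exp(-\ell^{0.6}/2)$. So with probability $1-o(1)$, $|\mathcal S|\le\exp(2\ell^{0.55})$ and $|v_j|\le A$ on $\mathcal S$.

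With probability $1-o(1)$, some token also has $G_*\ge s_1-1$ and $v_*\ge1/4$. For this token, $w_*/(AB)\to\infty$.

By Markov's inequality, w.h.p. Lemma 5 applies to a $1-o(1)$ fraction of the rows, with $\Lambda=n^{1-o(1)}$. Those rows keep $|f|\le A=o(|y|)$, while $L_0=(1+o(1))\frac12\sum y_{ik}^2$. ∎

### A.6 Proof of Theorem 3

Again take $y\ge1$ in each row. Each initial query–key difference is $\mathcal N(0,(1+\sigma^2)I_d)$. By $\chi^2$ concentration, w.h.p. all $c^0_j=-\ell+O(\sqrt\ell)$. Thus
$$\varrho:=\|g^0\|=n^{-1/2+o(1)},\qquad\|g^0\|_\infty=n^{-1+o(1)}.$$
Hoeffding's inequality over the signs of $\xi$ gives $|f_0|\le A\varrho$ in all rows, where $A=C\sqrt\ell$.

We prove by induction that every row satisfies
$$n^{-C_3}\le\|g\|^2\le\ell,\qquad|f|\le Y+1,\tag{13}$$
for a constant $C_3=C_3(\beta,\bar\sigma)$. Assume (13) through step $t$.

**Step 1: contraction.** With $h=\eta r$, an error-free step maps $f$ to
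$$e^{h\sigma^2f}\sum_jg_je^{hg_j}=f+(1+o(1))\,h\,(\|g\|^2+\sigma^2f^2).$$
A small logit error $e$ changes this by at most $n\|e\|$. While Lemma 1 applies, the full residual therefore contracts by the factor $1-\eta n^{-C_3}/4$. Summing the geometric series bounds the path length by a polynomial depending only on $C_3,\beta$. For a suitable $C_1$, Lemma 1 thus applies through step $t$.

By Lemma 2, $|f_{t+1}|\le Y+1$. Lemma 2 and (13) also show that the steps with $r<0$ have total length at most $n^{-3}$. Hence, for $s\le t+1$,
$$c^s=c^0+u^s+m_s\mathbf 1+\zeta^s,\qquad\|\zeta^s\|_\infty\le n^{-2}.$$
Here $u$ and $m$ start at zero and have increments $h_sg^s$ and $\sigma^2h_sf_s$, with $h_s=\eta(r_s)_+$.

**Step 2: the common scale.** Define
$$q_s=\varrho\sum_{s'<s}h_{s'}e^{m_{s'}},\qquad F_s=\varrho^{-1}\sum_jg_j^0e^{u_j^s}.$$
As long as $q_s\le n^{1/4}$, induction gives $\|u^s\|_\infty\le2q_s\|g^0\|_\infty/\varrho=o(1)$. In that range,
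$$\|g^s\|=(1+o(1))\varrho e^{m_s},\qquad f_s=\varrho e^{m_s}(F_s+o(1)).$$
For $s\le t$, (13) gives $0\le q_{s+1}-q_s\le1$, and
$$F_{s+1}-F_s=(1+o(1))(q_{s+1}-q_s),\qquad m_{s+1}-m_s=\sigma^2(F_s+o(1))(q_{s+1}-q_s).$$
So $F$ is nondecreasing and $F_s\ge q_s/2-A$. Summing the increments of $m$ gives
$$m_s\ge\sigma^2(q_s^2/4-2Aq_s)\ge-4\sigma^2A^2 .$$
If $q_s$ reached $\ell^{2/3}$, these bounds would give $f_s>n$, a contradiction. Hence $q_s<\ell^{2/3}$ through step $t+1$.

Since $A^2=O(\ell)$, the lower bound on $m_s$ gives the lower bound in (13), and it determines $C_3$.

For the upper bound, if $F_s\ge2$ then $\varrho e^{m_s}\le f_s\le Y+1$. Otherwise monotonicity of $F$ gives $m_s\le3\sigma^2\ell^{2/3}$, so $\varrho e^{m_s}=o(1)$. This closes the induction, and the contraction in Step 1 holds for all time. ∎

### A.7 Proofs of the lemmas

**Proof of Lemma 1.** Let $\Gamma=XX^\top$ and write $X=\Gamma^{1/2}O$, where $O$ has orthonormal rows. At initialization,
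$$OW^Q=\sigma Z_1,\qquad OW^K=Z_2,\qquad OW^VW^O=\xi,$$
with independent standard Gaussian $Z_1,Z_2,\xi$. W.h.p. the Gram matrix of the rows of $Z_1/\sqrt d$ and $Z_2/\sqrt d$ is within $C\sqrt{Nn/d}$ of the identity [14, Theorem 4.6.1].

The matrix $G=Z_1Z_2^\top(Z_2Z_2^\top)^{-1/2}$ is standard Gaussian. The initial logits are the diagonal blocks of $\sigma\Gamma^{1/2}G(Z_2Z_2^\top/d)^{1/2}\Gamma^{1/2}$, and the values are $\Gamma^{1/2}\xi$. This proves the first claim.

Put $Q=XW^Q/\sqrt d$ and $K=XW^K/\sqrt d$. Let $\mathsf E$ be the block-diagonal matrix of derivatives of $L$ in the logits. For Softmax, the increments of $Q$ and, if trained, $K$ are
$$-\eta\Gamma\mathsf EK/\sqrt d\qquad\text{and}\qquad-\eta\Gamma\mathsf E^\top Q/\sqrt d.$$
For the Gaussian kernel, the increment of $Q$ is $-\eta\Gamma(\mathsf EK-\operatorname{diag}(\mathsf E\mathbf 1)Q)/\sqrt d$.

Under the path-length hypothesis, $Q$ and $K$ therefore move by $O(n^{C_1}/\sqrt d)$ in total. So $QQ^\top$, $KK^\top$ and $QK^\top$ equal $\sigma^2I$, $I$ and $0$ up to any prescribed inverse power of $n$, once $C_0$ is large.

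To first order, the Softmax logits change by $-\eta(\Gamma\mathsf EKK^\top+QQ^\top\mathsf E\Gamma)$. The second term is absent when $W^K$ is frozen. A Gaussian logit changes by $\sqrt d\,\langle K_j-Q_k,\,Q_k^{t+1}-Q_k^t\rangle$. In both cases the quadratic remainder is $O(\eta^2\|\nabla_t\|_1^2/\sqrt d)$ per entry. Trained values change by $-\eta\Gamma\nabla_vL$. Substituting the approximate Gram matrices gives the stated updates. ∎

**Proof of Lemma 2.** For either sign, $(r_{t+1})_\pm\le(1-k_t)(r_t)_\pm+|e_t|$. Sum over $t$. ∎

**Proof of Lemma 3.** The initial errors in Lemma 1 are negligible. Let $\mathsf W_{kj}=e^{\sigma G_{kj}-\sigma^2/2}$, so that $\mathbb E\mathsf W_{kj}=1$ and $\mathbb E\mathsf W_{kj}^2=\mu$. Truncating $G$ at $C\sqrt\ell$ changes probabilities and these means by an arbitrarily small inverse power of $n$.

By Hoeffding's inequality, the row sums of $\mathsf W$ are $n(1+O(e^{C\sqrt\ell}/\sqrt n))$. It also shows that, for any fixed vector $w$, all entries of $\Delta_0w$, $\Delta_0^\top w$, $H_0w$ and $H_0^\top w$ are at most $e^{C\sqrt\ell}|w|_\infty/\sqrt n$. The failure probability is small enough for a union bound over all rows.

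An $n\times n$ matrix of independent centered entries bounded by $B$ has norm $O(B\sqrt n)$, except with probability $2e^{-n}$ [14, Theorem 4.4.5]. This gives the operator norm bounds.

To handle $z$, omit the contribution of row $k$ to $b_0$. This changes $z$ by at most $e^{C\sqrt\ell}/\sqrt n$ in each entry and makes it independent of row $k$. The fixed-vector estimate then applies to that row.

The remaining claims follow from Gaussian concentration and the independence of $\xi$ and $G$. ∎

**Proof of Lemma 4.** Since $v_b-f_s\ge v_b/2$, positivity of the left side of (11) gives $\tau_t\le\bar\tau$. Then (11) gives $u_j\ge-3Vw_j\bar\tau$ for every $j$. The $u_j$ sum to zero, so $\|u\|_1\le\bar\Lambda$. Also $u_b\ge0$, and hence $\|g\|\ge p_b\ge w_be^{-\bar\Lambda}/(2Z)$.

For part 2, let $v',v''$ be independent values drawn according to $p$. Then
$$\langle g,v\rangle=\tfrac12\mathbb E(v'-v'')^2\ge\tfrac\gamma2\mathbb E|v'-v''|\ge\tfrac\gamma2\|g\|_1.$$
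Multiply by $h_s$, sum, and use $\langle u,v\rangle\le V\bar\Lambda$.

For part 3, (11) gives $e^{u_j}\le2$ when $v_j\le Y+2$. The other tokens have $u_j\ge0$ and $v_j-f\ge1$. Their total attention is at least $\sum_{v_j>Y+2}w_j/(4Z)$, and this bounds $\|g\|_1\le\sqrt n\|g\|$ from below. ∎

**Proof of Lemma 5.** Put $\varepsilon=1/(1000A)$ and $\tau_*=\varepsilon/B$. We claim that, while $\tau_t\le2\tau_*$,
$$|e^{c_j^t}/w_j-1|\le3\varepsilon\quad(j\notin\mathcal S),\qquad|f_t|\le A .$$
Argue by induction. The first bound follows from (11), condition 2 and the earlier bounds on $f$. By condition 3, the attention-weighted mean value outside $\mathcal S$ is then at most $0.02$ in absolute value. Condition 1 gives $|f_t|\le A$.

In this range $d_t\le2/Z'\le\tau_*$. Let $t_1$ be the first step with $\tau:=\tau_{t_1}\ge\tau_*$. If there is none, we are done. Otherwise the claim holds through $t_1$, and it remains to show that $t_1$ is large.

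Apply positivity in (11) to the token $*$. Since $1/w_*\le\tau_*/20$,
$$\sum_{s<t_1}d_sf_s\ge\big(\tfrac14-\tfrac1{20}-o(1)\big)\tau\ge\tau/6 .$$
Summing the updates outside $\mathcal S$ now gives
$$\sum_{j\notin\mathcal S}u_j^{t_1}\le Z'\tau\big(0.01+3\varepsilon+3\varepsilon A-\tfrac16\big)\le-Z'\tau_*/7 .$$
The $u_j$ sum to zero, so their average $\bar u$ over $\mathcal S$ is at least $\Lambda$ at step $t_1$.

Whenever $t\le t_1$ and $\bar u\ge\Lambda/2$, the attention outside $\mathcal S$ is at most $4n^3e^{-\Lambda/2}$. Such a step raises $\bar u$ by at most $2Vh_t$ times this mass, which is less than $\eta n^4e^{-\Lambda/2}$. No step changes $\bar u$ by more than $1$. The final climb from $\Lambda/2+1$ to $\Lambda$ therefore forces $\eta t_1>n^{-4}e^{\Lambda/2}$. ∎
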